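# Projected Stein Features for Truncated Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated density can be fitted using only samples of its boundary, by minimising the truncated kernelised Stein discrepancy (TKSD) of Williams and Liu (2023). Their analysis obtains a formula for TKSD from a Lagrangian dual. It then proves root-$n$ consistency by differentiating that formula and integrating by parts term by term. We give short proofs of both theorems from one observation: TKSD is the norm of an orthogonal projection of the usual Stein mean embedding. The formula is the explicit form of this projection, and the expected gradient at the true parameter is a single boundary integral. The same argument bounds the estimation error for finitely many boundary points.

## 1. Introduction

Stein discrepancies allow a density to be estimated without its normalising constant. On a truncated domain, however, Stein's identity acquires a boundary term. A common remedy is to multiply the test functions by a weight that vanishes on the boundary (Oates et al., 2019; Xu, 2021; Liu et al., 2022). Liu et al. (2026, §4.4.5) review kernels with this property. Such constructions need a description of the boundary.

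Williams and Liu (2023), hereafter WL, instead make the test functions vanish at finitely many sampled boundary points. Their two main results are a closed form for the resulting discrepancy (WL, Theorem 5.6) and the consistency of its minimiser (WL, Theorem 5.10). The first is proved by solving a dual problem with $md+1$ multipliers, for $m$ boundary points in dimension $d$. The second expands the gradient of the closed form, integrates four of its terms by parts, and cancels the results. It also invokes an approximate Stein identity and exchanges a limit with a derivative. We know of no other proof of either result.

In this paper, we write the objective as an inner product involving one projection, and differentiate it without expanding it. Our contributions are:

- A proof of the closed form with no duality, which also allows a singular Gram matrix.
- A proof of consistency, for both the $U$- and the $V$-statistic, which applies the divergence theorem once. It needs no approximate Stein identity and no exchange of limit and derivative.
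- Two by-products: an error bound for finite $m$, and a proof that the boundary prediction assumption of WL holds automatically when the boundary points are dense.

The tools are classical. Projection onto the functions vanishing on a set belongs to the basic theory of reproducing kernels (Aronszajn, 1950). Nicholson et al. (2022) use this projection, and its limit along a sequence of points, to condition Gaussian processes on boundary values. Projected kernels also appear in tests for censored and truncated data (Escanciano and de Uña-Álvarez, 2026). Our variance bound is due to Hoeffding (1948), and passing from a gradient bound to an error bound by strong convexity is the standard step that WL also take. Barp et al. (2019) and Oates (2022) give general asymptotic theory for minimum kernel discrepancy estimators, which we will not need. What is new here is the identification of WL's objective, and of the error term in their assumption, with this projection.

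## 2. Problem Setup

**The Problem.** We observe independent samples $x_1,\dots,x_n$, with $n\ge2$, from a smooth density $q$ on $V\subset\mathbb R^d$. Independently of these, we are given points $x'_1,x'_2,\dots$ on the boundary $\partial V$. The model $p_\theta$ is indexed by a convex set $\Theta\subseteq\mathbb R^s$, and its score $\psi_{\theta,l}=\partial_{x_l}\log p_\theta$ is differentiable in $\theta$. Inside expectations, $x$ and $y$ are independent draws from $q$. The expectation $\mathbb E$ is taken with the boundary points held fixed.

**The Aims.** We want to compute TKSD, and to show that its minimiser converges at rate $n^{-1/2}$ once $m\to\infty$. We use none of the results of WL.

## 3. Background

### 3.1. Stein's Identity with a Boundary

The Langevin Stein operator is $\mathcal T_{p_\theta}g=\sum_{l=1}^d(\psi_{\theta,l}\,g_l+\partial_{x_l}g_l)$. Since $q\,\mathcal T_qg=\operatorname{div}(qg)$, the divergence theorem gives

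$$
\mathbb E[\mathcal T_qg(x)]=\oint_{\partial V}q\;g\cdot\hat u\;ds, \tag{1}
$$

where $\hat u$ is the outward unit normal. Like WL, we work with domains and densities for which (1) is valid for all the test functions below.

### 3.2. Stein Features

Fix a twice continuously differentiable kernel $k$ with reproducing kernel Hilbert space $\mathcal G$. Every $f\in\mathcal G$ is continuously differentiable, $\partial_{x_l}k(x,\cdot)\in\mathcal G$, and

$$
f(x)=\langle f,k(x,\cdot)\rangle,\qquad \partial_{x_l}f(x)=\langle f,\partial_{x_l}k(x,\cdot)\rangle
$$

(Steinwart and Christmann, 2008, Lemma 4.34 and Corollary 4.36). Following Chwialkowski et al. (2016) and Liu et al. (2016), define the *Stein feature* $\xi_\theta(x)\in\mathcal G^d$ by

$$
\xi_{\theta,l}(x)=\psi_{\theta,l}(x)\,k(x,\cdot)+\partial_{x_l}k(x,\cdot).
$$

We assume $\mathbb E\|\xi_\theta(x)\|<\infty$, as in WL's Appendix A.6, and put $\mu_\theta=\mathbb E\,\xi_\theta(x)$. The reproducing identities give

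$$
\mathbb E[\mathcal T_{p_\theta}g(x)]=\langle\mu_\theta,g\rangle\qquad\text{for all }g\in\mathcal G^d. \tag{2}
$$

They also show that $u_l(x,y):=\langle\xi_{\theta,l}(x),\xi_{\theta,l}(y)\rangle$ is the usual Stein kernel,

$$
u_l=\psi_{\theta,l}(x)\psi_{\theta,l}(y)\,k+\psi_{\theta,l}(x)\,\partial_{y_l}k+\psi_{\theta,l}(y)\,\partial_{x_l}k+\partial_{x_l}\partial_{y_l}k,\qquad k=k(x,y).
$$

### 3.3. Truncated Kernelised Stein Discrepancy (TKSD)

Let $N_m$ be the closed subspace of those $g\in\mathcal G^d$ that vanish at $x'_1,\dots,x'_m$, and let $N_\infty=\bigcap_mN_m$. WL define

$$
\mathcal D_{\rm TKSD}(p_\theta|q)=\sup_{g\in N_m,\ \|g\|\le1}\mathbb E[\mathcal T_{p_\theta}g(x)].
$$

For $f\in\mathcal G$, write $f(\mathbf x')=(f(x'_1),\dots,f(x'_m))^\top$. Let $\varphi(x)=(k(x,x'_1),\dots,k(x,x'_m))^\top$ and $K=(k(x'_i,x'_j))_{i,j\le m}$. If $K$ is singular, $K^{-1}$ denotes its Moore–Penrose inverse. Set

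$$
v_l(x)=\psi_{\theta,l}(x)\varphi(x)+\partial_{x_l}\varphi(x),\qquad
h_{m,\theta}(x,y)=\sum_{l=1}^d\big[u_l(x,y)-v_l(x)^\top K^{-1}v_l(y)\big].
$$

The empirical objective $\hat L_m(\theta)$ is the average of $h_{m,\theta}(x_i,x_j)$, either over pairs $i\ne j$ (the $U$-statistic) or over all pairs (the $V$-statistic). The $U$-statistic printed in WL carries an extra factor of 2, which does not affect its minimiser.

Put $\hat L_\infty=\lim_{m\to\infty}\hat L_m$, and let $\hat\theta_{n,m}$ be a minimiser of $\hat L_m$. The consistency theorem of WL concerns $\hat\theta_n:=\hat\theta_{n,\infty}$.

## 4. Projections for Truncated Density Estimation

### 4.1. The Boundary Projection

For $1\le m\le\infty$, let $\Pi_m$ be the orthogonal projection of $\mathcal G^d$ onto $N_m$. We need two standard facts about it.

**Lemma 4.1.** *Let $f\in\mathcal G^d$.*

*(a) For finite $m$, $\ (\Pi_mf)_l=f_l-\varphi(\cdot)^\top K^{-1}f_l(\mathbf x')$.*

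*(b) $\Pi_mf\to\Pi_\infty f$ in norm as $m\to\infty$.*

For the proof, see Appendix A.1. Part (a) says that $\Pi_mf$ is the residual left after interpolating $f$ at the boundary points.

### 4.2. Closed Form of TKSD

**Theorem 4.2** (WL, Theorem 5.6). *For finite $m$,*

$$
h_{m,\theta}(x,y)=\langle\xi_\theta(x),\Pi_m\xi_\theta(y)\rangle, \tag{3}
$$

*and*

$$
\mathcal D_{\rm TKSD}(p_\theta|q)^2=\|\Pi_m\mu_\theta\|^2=\mathbb E\,h_{m,\theta}(x,y).
$$

The proof is Lemma 4.1(a) together with the Cauchy–Schwarz inequality; see Appendix A.2.

We use (3) to define $h_{\infty,\theta}$. By Lemma 4.1(b), the limit $\hat L_\infty$ exists and is the $U$- or $V$-statistic with this kernel. We can therefore treat $m=\infty$ like any other value of $m$.

### 4.3. Consistency Analysis

Suppose that $q=p_{\theta^\star}$. Write $\dot\xi_r=\partial_{\theta_r}\xi_\theta|_{\theta^\star}$ and $H_m=\nabla_\theta h_{m,\theta}|_{\theta^\star}$. We take the following moments to be finite:

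$$
\mathbb E\|\dot\xi_r(x)\|,\qquad \sigma_m^2:=\mathbb E\|H_m(x,y)\|^2,\qquad \tau_m:=\mathbb E\|H_m(x,x)\|. \tag{4}
$$

The last is needed only for the $V$-statistic, and for the $U$-statistic we set $\tau_m=0$. WL leave such conditions implicit. They are the usual hypotheses for the steps in their Appendix A.7 that differentiate under the expectation and apply root-$n$ convergence of $U$-statistics to the gradient. By (3), they hold uniformly in $m$ whenever $\xi_{\theta^\star}$ and the $\dot\xi_r$ are square integrable. For example, this is so for any model that is smooth and positive on the closure of a bounded $V$.

Let $t_r=\mathbb E\,\dot\xi_r(y)\in\mathcal G^d$, so that $t_{r,l}(x)=\mathbb E_y[k(y,x)\,\partial_{\theta_r}\psi_{\theta,l}(y)|_{\theta^\star}]$. Define the boundary prediction error $e_m\in\mathbb R^s$ by

$$
e_{m,r}=\sum_{l=1}^d\oint_{\partial V}q(x)\,\big[t_{r,l}(x)-\varphi(x)^\top K^{-1}t_{r,l}(\mathbf x')\big]\,\hat u_l(x)\,ds. \tag{5}
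$$

**Assumption 4.3** (Boundary prediction). $e_m\to0$ in probability as $m\to\infty$.

This is implied by WL's Assumption 5.8, which requires each summand of (5) to be $O_P(\hat\varepsilon_m)$ for some $\hat\varepsilon_m\to0$.

Fix $\Lambda>0$, and let $E_{n,m}$ be the event that $\nabla^2\hat L_m(\theta)\succeq\Lambda I$ for all $\theta\in\Theta$.

**Assumption 4.4** (Curvature). $\mathbb P(E_{n,\infty})\to1$ as $n\to\infty$.

This is WL's Assumption 5.9, with the quantifier over $\theta$ as in their Lemma A.1.

**Theorem 4.5** (WL, Theorem 5.10). *Under Assumptions 4.3 and 4.4,*

$$
\|\hat\theta_n-\theta^\star\|=O_P(n^{-1/2}).
$$

*Moreover, without either assumption, $e_\infty:=\lim_me_m$ exists, and for all $1\le m\le\infty$,*

$$
\mathbb E\big[\|\hat\theta_{n,m}-\theta^\star\|\,\mathbf 1_{E_{n,m}}\big]\le\frac2\Lambda\Big(2\|e_m\|+\frac{2\sigma_m}{\sqrt n}+\frac{\tau_m}{n}\Big). \tag{6}
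$$

The proof, in Appendix A.3, rests on recognising the bracket in (5) as $(\Pi_mt_r)_l$. This makes $2e_m$ exactly the expected gradient of the objective at $\theta^\star$.

Theorem 4.5 does not require the boundary points to fill out $\partial V$. When they do, the boundary assumption can be dropped, and the $V$-statistic needs no gradient calculation at all.

**Proposition 4.6.** *Suppose that $\{x'_i\}$ is almost surely dense in $\partial V$, as it is for independent draws from any law with support $\partial V$. Then Assumption 4.3 holds. For the $V$-statistic, we also have*

$$
\mathbb E\big[\|\hat\theta_n-\theta^\star\|^2\,\mathbf 1_{E_{n,\infty}}\big]\le\frac{2\,\mathbb E\,h_{\infty,\theta^\star}(x,x)}{\Lambda n}.
$$

The proof, in Appendix A.4, compares objective values in the manner usual for minimum distance estimators (see, for example, Oates, 2022).

## 5. Discussion

A single projection accounts for the closed form of TKSD, for its limit in $m$, and for the error term in the boundary prediction assumption. The estimator itself is unchanged.

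Our analysis shares two limitations with that of WL. The kernel is fixed, so data-dependent bandwidths are not covered. The curvature condition is also assumed rather than derived, and the projection shows one way in which it can fail. If the boundary points are dense and no nonzero element of $\mathcal G$ vanishes on all of $\partial V$, then $\Pi_\infty=0$ and $\hat L_\infty$ is identically zero. The bound (6) for finite $m$ remains valid in that case.

## A. Proofs and an Additional Remark

### A.1. Proof of Lemma 4.1

(a) The function $\varphi(\cdot)^\top K^{-1}f_l(\mathbf x')$ is a linear combination of the $k(x'_i,\cdot)$. It is therefore orthogonal to every function that vanishes at the $x'_i$. Its values at these points are $KK^{-1}f_l(\mathbf x')=f_l(\mathbf x')$, so subtracting it from $f_l$ leaves a function that vanishes there. These two properties characterise the projection.

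The equality $KK^{-1}f_l(\mathbf x')=f_l(\mathbf x')$ also holds for singular $K$. Indeed, $Kc=0$ gives $\|\sum_ic_ik(x'_i,\cdot)\|^2=c^\top Kc=0$, and hence $c^\top f_l(\mathbf x')=0$. Thus $f_l(\mathbf x')$ lies in the range of $K$.

(b) The spaces $N_m$ decrease, so for $m\le m'$,

$$
\|\Pi_mf-\Pi_{m'}f\|^2=\|\Pi_mf\|^2-\|\Pi_{m'}f\|^2.
$$

The norms $\|\Pi_mf\|$ therefore decrease, and $(\Pi_mf)$ is Cauchy. Its limit $g$ lies in every $N_m$. Also $f-g\perp N_\infty$, because each $f-\Pi_mf\perp N_\infty$. Hence $g=\Pi_\infty f$. ∎

### A.2. Proof of Theorem 4.2

By Lemma 4.1(a) and the reproducing property,

$$
\langle g,\Pi_mf\rangle=\sum_{l=1}^d\big[\langle g_l,f_l\rangle-g_l(\mathbf x')^\top K^{-1}f_l(\mathbf x')\big].
$$

The values of $\xi_{\theta,l}(x)$ at the boundary points form the vector $v_l(x)$. Taking $g=\xi_\theta(x)$ and $f=\xi_\theta(y)$ thus gives (3).

For $g\in N_m$, (2) reads $\mathbb E[\mathcal T_{p_\theta}g(x)]=\langle\Pi_m\mu_\theta,g\rangle$. By Cauchy–Schwarz, its supremum over the unit ball of $N_m$ is $\|\Pi_m\mu_\theta\|$. Finally, by (3) and the independence of $x$ and $y$,

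$$
\|\Pi_m\mu_\theta\|^2=\langle\mu_\theta,\Pi_m\mu_\theta\rangle=\mathbb E\,h_{m,\theta}(x,y).\qquad∎
$$

### A.3. Proof of Theorem 4.5

Write $\xi=\xi_{\theta^\star}$ and $\mu=\mu_{\theta^\star}$.

**The mean of the gradient.** Since $\Pi_m$ is self-adjoint and does not depend on $\theta$, differentiating (3) gives

$$
H_{m,r}(x,y)=\langle\xi(x),\Pi_m\dot\xi_r(y)\rangle+\langle\xi(y),\Pi_m\dot\xi_r(x)\rangle.
$$

Hence $\mathbb E\,H_{m,r}(x,y)=2\langle\mu,\Pi_mt_r\rangle$. For finite $m$, apply (2) with $p_{\theta^\star}=q$, then (1), then Lemma 4.1(a):

$$
\langle\mu,\Pi_mt_r\rangle=\mathbb E[\mathcal T_q(\Pi_mt_r)(x)]=\oint_{\partial V}q\;(\Pi_mt_r)\cdot\hat u\;ds=e_{m,r}. \tag{7}
$$

By Lemma 4.1(b), the left side converges to $\langle\mu,\Pi_\infty t_r\rangle$. So $e_\infty$ exists, and $\mathbb E\,H_m(x,y)=2e_m$ for every $m\le\infty$.

**The fluctuation of the gradient.** Let $U$ be the average of the symmetric function $H_m(x_i,x_j)$ over the $\binom n2$ pairs $i<j$. Terms from disjoint pairs are independent. Each pair meets $2n-3$ pairs, itself included, which is at most a fraction $4/n$ of the total. Each covariance is at most $\sigma_m^2$. Therefore $\mathbb E\|U-2e_m\|^2\le4\sigma_m^2/n$.

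The gradient $\nabla\hat L_m(\theta^\star)$ equals $U$ for the $U$-statistic, and $(1-\frac1n)U+n^{-2}\sum_iH_m(x_i,x_i)$ for the $V$-statistic. In both cases,

$$
\mathbb E\|\nabla\hat L_m(\theta^\star)\|\le2\|e_m\|+\frac{2\sigma_m}{\sqrt n}+\frac{\tau_m}n.
$$

**The estimation error.** Put $\delta=\|\hat\theta_{n,m}-\theta^\star\|$. On $E_{n,m}$, minimality and Taylor's theorem give

$$
0\ge\hat L_m(\hat\theta_{n,m})-\hat L_m(\theta^\star)\ge-\|\nabla\hat L_m(\theta^\star)\|\,\delta+\tfrac\Lambda2\delta^2.
$$

Thus $\delta\le\frac2\Lambda\|\nabla\hat L_m(\theta^\star)\|$ on this event, which proves (6).

Under Assumption 4.3, $e_\infty=0$ almost surely. For $m=\infty$, the right side of (6) is then at most $C/\sqrt n$, where $C=2(2\sigma_\infty+\tau_\infty)/\Lambda$ is finite and depends only on the boundary points. Applying Markov's inequality and averaging over those points,

$$
\mathbb P\big(\sqrt n\,\|\hat\theta_n-\theta^\star\|>M\big)\le\mathbb P(E_{n,\infty}^c)+\mathbb E_{\mathbf x'}\min(1,C/M).
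$$

The first term tends to zero as $n\to\infty$, by Assumption 4.4. The second does not depend on $n$ and tends to zero as $M\to\infty$. ∎

### A.4. Proof of Proposition 4.6

Every $g\in N_\infty$ is continuous, and so vanishes on all of $\partial V$. By (1) and (2), $\langle\mu_{\theta^\star},g\rangle=0$ for each such $g$, that is, $\Pi_\infty\mu_{\theta^\star}=0$. By (7) and Lemma 4.1(b), $e_m\to0$ almost surely.

For the $V$-statistic, (3) gives

$$
\hat L_\infty(\theta)=\Big\|\frac1n\sum_{i=1}^n\Pi_\infty\xi_\theta(x_i)\Big\|^2\ge0.
$$

At $\theta^\star$ the summands are independent with mean zero, so $\mathbb E\,\hat L_\infty(\theta^\star)=\mathbb E\,h_{\infty,\theta^\star}(x,x)/n$. On $E_{n,\infty}$, strong convexity about the minimiser gives

$$
\tfrac\Lambda2\|\hat\theta_n-\theta^\star\|^2\le\hat L_\infty(\theta^\star)-\hat L_\infty(\hat\theta_n)\le\hat L_\infty(\theta^\star).
$$

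Taking expectations completes the proof. ∎

### A.5. Redrawing the Boundary Points

We have taken the boundary samples to be the initial segments of one sequence. The rate in Theorem 4.5 also holds if they are redrawn for each $m$, provided that the pointwise limit $\hat L_\infty$ exists (as WL presuppose) and the moments (4) are bounded in $m$.

To see this, pass to a subsequence along which $e_m\to0$ almost surely, and fix the boundary points. The space $\mathcal G^d$ is separable and $\|\Pi_m\|\le1$. A diagonal argument therefore gives a further subsequence, and a self-adjoint contraction $Q$, such that $\langle g,\Pi_mf\rangle\to\langle g,Qf\rangle$ for all $f,g$. Then $\hat L_\infty$ is the statistic with kernel $\langle\xi_\theta(x),Q\xi_\theta(y)\rangle$, and Fatou's lemma carries the moment bounds over to this kernel. Appendix A.3 uses only this convergence and the self-adjointness of $\Pi_\infty$, so it applies with $Q$ in its place.
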